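\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On Tight Competitive Lower Bounds for Polling Systems\\ with Jobs of Similar Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Gautam studied total completion time in a polling system with $k$ queues, uninterruptible setups and arbitrary arrivals, and obtained competitive ratios of $k+1$ or more for cyclic policies. We show how far such ratios can be reduced. With a common setup time, no randomized online policy has a ratio below $1+\sqrt{3/2}-\frac{4}{3k}$, even if all jobs are identical. The constant $1+\sqrt{3/2}\approx2.225$ is attained, for every $k$, when processing times differ by a factor of at most $3/2$. With queue-dependent setup times and identical jobs, the best deterministic ratio valid for all systems is exactly $(3+\sqrt5)/2\approx2.618$. We also settle a question of Xu and Gautam: if the common setup time is at most $\theta$ times the smallest processing time, the best deterministic ratio against their preemptive benchmark is $\max\{2,1+\theta\}$. Our lower bounds also hold for unrestricted processing times, but we do not match them in that case.
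\end{abstract}

\noindent\textbf{\textit{Keywords---}} Polling System, Online Scheduling, Setup Times, Randomized Policy, Lower Bound

\section{Introduction}

Many machines handle several families of jobs and must be prepared anew whenever the family changes. A printer that changes material and a paint line that changes color are typical cases. The waiting jobs of a family form a queue, and the machine is the server of a polling system \cite{boon}. When orders follow no known pattern, it is natural to compare a scheduling policy with the best schedule in hindsight. Xu and Gautam \cite{xu} made this comparison for the classical polling policies. Their guarantees grow with the number of queues or with the setup time, whereas the only lower bound they list for all policies against the offline optimum is $2$, which holds without any setups.

Setups create a difficulty of their own. An offline schedule can prepare a queue before its jobs arrive. An online server that starts a setup may learn a moment later that it is needed elsewhere, and a server that hesitates delays the jobs already present. In this paper we turn this dilemma into lower bounds for all online policies. We then show that the main bounds are attained by simple policies when jobs have equal or nearly equal lengths.

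\subsection{Problem Statement}

We use the model of \cite{xu}. One server attends $k$ queues. Job $j$ arrives at one of them at time $r_j\ge0$ and has processing time $p_j\ge0$. It can be served only while the server is set up for its queue, and at time $0$ no queue is set up. A setup takes time $\tau>0$. Neither jobs nor setups can be interrupted. The server may idle, and it may set up an empty queue. An online policy learns of a job, its queue and its processing time at time $r_j$, in time for decisions made at $r_j$. The number $n$ of jobs is finite and unknown, and the objective is the sum of completion times.

We also consider the extension in which a setup for queue $i$ takes a known time $\tau_i>0$. The two problems are written $1|r_j,\tau|\sum C_j$ and $1|r_j,\tau_i|\sum C_j$.

\subsection{Preliminaries}

Table \ref{tab:notation} collects the main notation.

\subsubsection*{Competitive Ratios}

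A policy $\pi$ is $\alpha$-competitive if $\E[C^\pi(I)]\le\alpha C^*(I)$ for every instance $I$. The expectation is over the random choices of the policy, and $I$ does not depend on these choices.

\subsubsection*{Bounding Conditions and Service Disciplines}

As in \cite{xu}, we consider the conditions $p_{max}\le\gamma p_{min}$ and $\tau\le\theta p_{min}$. Jobs are \emph{identical} if $\gamma=1$; their common length may depend on the instance. Service is \emph{exhaustive} if the server works at a queue until it is empty. It is \emph{gated} if the server processes exactly the jobs present at the end of the setup.

\subsubsection*{Overhead}

The \emph{overhead} of a schedule at time $t$ is the time in $[0,t]$ spent on setups or idling. The $m$th completion time equals $D_m+P_m$, where $D_m$ is the overhead at that moment and $P_m$ is the total length of the first $m$ jobs served. A star refers to a fixed optimal schedule.

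\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\
\hline\hline
$C^\pi(I)$, $C^*(I)$ & Total completion time under $\pi$ and in the offline optimum\\
\hline
$p_{min}$, $p_{max}$ & Smallest and largest processing time\\
\hline
$L_m$ & Sum of the $m$ smallest processing times ($0$ if $m\le0$)\\
\hline
$L$ & $L_1+\dots+L_n$, which is at most $\sum_m P_m^*\le C^*(I)$\\
\hline
$\rho$ & $1+\sqrt{3/2}\approx2.225$\\
\hline
$\varphi$ & $(1+\sqrt5)/2$, so that $\varphi=1+1/\varphi$\\
\hline
\end{tabular}
\caption{Notations}\label{tab:notation}
\end{table}

\subsection{Related Work}

Without setups, the best ratio is $2$ for deterministic policies \cite{hv,psw} and $e/(e-1)$ for randomized ones \cite{cmns,sv}. For identical jobs with setups, Zhang and Wirth \cite{zw} give a lower bound and an online policy; as reported in \cite{xu}, the policy is $3$-competitive for two queues.

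Xu and Gautam \cite{xu} give the ratio $\max\{\frac{k+1}{k}\gamma,k+1\}$ for cyclic policies with exhaustive or gated service, and the lower bound $k$ for static routing. For $\tau\le\theta p_{min}$ they use the Shortest Remaining Processing Time (SRPT) schedule without setups as a benchmark. They prove the upper bound $2+\theta$ and the lower bound $1+\theta$ against it, and ask which can be improved.

The best general upper bounds known to us follow from Bienkowski, Kraska and Liu \cite{bkl}. A polling schedule begins with a setup of its own, so it can be replayed later from any state. The problem is therefore $0$-resettable in their sense, and their Corollary 3 gives ratios $3$ (deterministic) and $1+1/\ln2\approx2.443$ (randomized) for arbitrary processing times and queue-dependent setup times. Their policies solve an offline scheduling problem exactly in each phase.

The closest lower bounds concern the online traveling repairman. Feuerstein and Stougie \cite{fs} obtain $1+\sqrt2$ by releasing many requests just after a deterministic server commits to a first one, and all our lower bounds in Section \ref{sec:lower} build on this idea. The randomized bound $7/3$ of Krumke et al.\ \cite{kpps} uses distances on a line and does not apply to our model. We know of no randomized lower bound for polling systems in the literature beyond $e/(e-1)$.

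We use several familiar devices: averaging over random instances \cite{yao}, a random initial delay \cite{cpsssw,kpps}, and a decomposition of a priority schedule by thresholds, as in \cite{gqssw}. The stopping problem in Lemma \ref{lem:stop} is a relative of the last-success problem \cite{bruss}.

This paper makes three contributions. (1) For a common setup time, we prove the randomized lower bound $\rho-\frac4{3k}$ and give a $\rho$-competitive policy for $\gamma\le3/2$. (2) For queue-dependent setup times and unboundedly many queues, we prove lower bounds $1+\varphi$ (deterministic) and $(3+\sqrt3)/2$ (randomized), and we match the first for identical jobs. (3) For $\tau\le\theta p_{min}$, we close the deterministic gap against the SRPT benchmark. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:queue} gives policies based on queue lengths, Section \ref{sec:srpt} treats small setup times, and Section \ref{sec:end} concludes. The two longer proofs are in the appendices.

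\section{General Lower Bounds}\label{sec:lower}

In our instances, batches of rapidly increasing size arrive within a window shorter than one setup. Only the last batch matters, and a server that starts a setup before this batch arrives will almost certainly need a second one. We choose the arrival epochs so that the delay caused by waiting offsets the reduction in this risk, whatever the server has seen so far.

Fix $w\in(0,1)$ and an integer $N\ge1$. For $0\le i\le N$ let $t_i=1+iw/N$ and $G_i=t_i-w$. The epoch $t_0$ is always \emph{marked}. Each $t_i$ with $i\ge1$ is marked independently with probability $1-G_{i-1}/G_i$. Let $T=t_J$ be the last marked epoch.

\begin{lem}\label{lem:stop}
We have $\E[T]=1+\frac{w^2}{2}\cdot\frac{N+1}{N}$. Let $S\in[1,\infty]$ be a random time such that, for each $i<N$, the event $\{t_i\le S<t_{i+1}\}$ is independent of the marks of $t_{i+1},\dots,t_N$. Then
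\[
Z=\min\{S,t_N\}+\mathbf 1\{S<T\}
\]
satisfies $\E[Z]\ge1+w$.
\end{lem}

\begin{proof}
Since $G_N=1$, the probability that no epoch after $t_i$ is marked is $\prod_{l>i}G_{l-1}/G_l=G_i$. Hence $\Pr(J=i)=w/N$ for $i\ge1$, which gives $\E[T]$.

Condition on $t_i\le S<t_{i+1}$. Then $S<T$ exactly when a later epoch is marked, and this has probability $1-G_i$. So the conditional mean of $Z$ is at least $t_i+1-G_i=1+w$. If $S\ge t_N$, then $Z=1+w$.
\end{proof}

\begin{thm}\label{thm:lower}
No randomized online policy for $1|r_j,\tau|\sum C_j$ with $k$ queues has a competitive ratio smaller than $\rho-\frac{4}{3k}$, even on instances with identical jobs.
\end{thm}

\begin{proof}
Scale time so that $\tau=1$, and let $K$ be a large integer. Choose queues $Q_0,\dots,Q_N$ uniformly at random, independently of each other and of the marks. At each marked epoch $t_i$, a batch of $K^i$ jobs arrives at $Q_i$. Every job has length $K^{-N-1}$.

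An offline schedule can set up $Q_J$ in advance, serve the last batch from time $T$, and then serve the other batches with at most $N$ more setups. The other batches have at most $K^J/(K-1)$ jobs, and the total length of all jobs is at most $2/K$. Thus $C^*(I)\le K^J(T+\epsilon_K)$, where $\epsilon_K$ depends only on $K$ and $N$ and tends to $0$ as $K\to\infty$.

Let $Y$ be the time at which a policy $\pi$ first starts a job of the last batch. Then $C^\pi(I)\ge K^JY$. If $\pi$ is $\alpha$-competitive, then $\E[Y\mid I]\le\alpha(T+\epsilon_K)$ for every $I$. Averaging over $I$ gives
\begin{equation}\label{eq:average}
\E[Y]\le\alpha(\E[T]+\epsilon_K).
\end{equation}

Let $S$ be the first time in $[1,\infty)$ at which $\pi$ begins a setup, or $\infty$ if there is none. Since $\pi$ is online, Lemma \ref{lem:stop} applies to $S$. Call $\pi$ \emph{lucky} if it begins a setup strictly before $T$ and the last such setup is for $Q_J$. Given the marks, the actions before $T$ are independent of $Q_J$. So $\pi$ is lucky with probability at most $1/k$.

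If $\pi$ is not lucky, it must begin a setup for $Q_J$ at time $T$ or later. This setup begins no earlier than $S$, and no earlier than $S+1$ if $S<T$. Hence $Y\ge Z+1$.

If $\pi$ is lucky, we still have $Y\ge Z-w$. Indeed, if $S<T$, the server is occupied from $S$ until $S+1>T$, so $Y\ge S+1=Z$. Otherwise $Y\ge1\ge Z-w$. Therefore
\[
\E[Y]\ge\E[Z]+1-\frac{1+w}{k}\ge2+w-\frac{1+w}{k}.
\]
Letting $K\to\infty$ and then $N\to\infty$ in \eqref{eq:average}, we obtain
\[
\alpha\ge\frac{2+w}{1+w^2/2}-\frac1k\cdot\frac{1+w}{1+w^2/2}.
\]
For $w=\sqrt6-2$ the first term equals $\rho$, and $(1+w)/(1+w^2/2)<4/3$.
\end{proof}

When setup times differ, a batch that arrives at time $t$ can be placed at a queue whose setup takes time $t$. This costs the offline schedule nothing and yields larger bounds.

\begin{thm}\label{thm:unequal}
For every $\epsilon>0$ there is a polling system with setup times $\tau_i\in[1,\sqrt3]$ in which, even on instances with identical jobs,
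\begin{enumerate}
\item[(a)] no deterministic online policy has a competitive ratio smaller than $1+\varphi-\epsilon$;
\item[(b)] no randomized online policy has a competitive ratio smaller than $(3+\sqrt3)/2-\epsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $w=\sqrt3-1$, let $N$ and $h$ be large, and put $\delta=w/N$. For each $0\le i\le N$, the system has $h$ queues with setup time $t_i$.

(a) All jobs have length $K^{-2}$. At time $1$, release one job at a queue with setup time $1$, avoiding the queue of the last setup begun before time $1$. Let $s\ge1$ be the time at which the policy next begins a setup for this job's queue if nothing else arrives. If $s\ge\varphi$, release nothing else. The ratio is then at least $(1+\varphi)/(1+K^{-2})$.

If $s<\varphi$, release $K$ jobs at time $s+\delta$ at a different queue whose setup time lies in $(s-\delta,s]$. The policy starts none of them before $2s+1-\delta$. An offline schedule starts them at $s+\delta$ and has cost $K(s+\delta)+O(1)$. Up to a term that vanishes as $K\to\infty$, the ratio is at least
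\[
\frac{2s+1-\delta}{s+\delta}\ge2+\frac{1-3\delta}{\varphi+\delta}.
\]
This tends to $2+1/\varphi=1+\varphi$ as $N\to\infty$.

(b) Repeat the proof of Theorem \ref{thm:lower}, choosing $Q_i$ uniformly among the queues with setup time $t_i$. The offline schedule sets up $Q_J$ during $[0,T]$, so \eqref{eq:average} still holds. The policy is lucky with probability at most $1/h$. Every setup takes at least one unit, and that of $Q_J$ takes $T$, so $Y\ge Z+T$ when the policy is not lucky. In all cases $Y\ge T$ and $Z\le3$. Hence $\E[Y]\ge1+w+\E[T]-3/h$. As $K$, $N$ and $h$ grow, the resulting bound on $\alpha$ tends to
\[
1+\frac{1+w}{1+w^2/2}=\frac{3+\sqrt3}{2}.\qedhere
\]
\end{proof}

With equal setup times and $k\ge2$, the argument for (a) reduces to that of \cite{fs} and gives $\min_{s\ge1}\max\{s+1,(s+2)/s\}=1+\sqrt2$. The next section therefore shows that randomization strictly helps when $\gamma\le3/2$.

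\section{Scheduling Policies with Queue-Length Based Routing}\label{sec:queue}

In this section we assume $p_{max}\le\gamma p_{min}$. Both of our policies work in \emph{visits}. In a visit to a queue, the server spends the setup time of that queue and then serves it exhaustively, in any order. If the queue is already set up, the server idles for the setup time instead. Neither policy needs to know $\gamma$ or any processing time in advance.

The proof of Theorem \ref{thm:lower} suggests that the first setup should begin at a random point of the window used there. This single random choice is enough.

\begin{algorithm}[ht]
1. Draw $U$ uniformly from $[\tau,(\sqrt6-1)\tau]$ and idle until time $U$.

2. Visit a longest queue, even if all queues are empty. When the visit ends, repeat this step.
\caption{Randomly Delayed Longest Queue (RLQ)}
\end{algorithm}

\begin{thm}\label{thm:rlq}
RLQ is $\max\{\rho,1+\sqrt\gamma\}$-competitive for $1|r_j,\tau,p_{max}\le\gamma p_{min}|\sum C_j$. Hence, for $1\le\gamma\le3/2$, the smallest randomized competitive ratio that is achievable for all $k$ is exactly $\rho=1+\sqrt{3/2}$.
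\end{thm}

\begin{proof}
The upper bound is proved in Appendix \ref{app:rlq}. The lower bound is Theorem \ref{thm:lower}.
\end{proof}

For unequal setup times, the proof of Theorem \ref{thm:unequal}(a) suggests that a setup of length $\tau_i$ should not begin before time $\varphi\tau_i$. Our second policy applies this rule with overhead in place of time. Let $n_i$ be the current length of queue $i$.

\begin{algorithm}[ht]
Whenever the server is not in the middle of a visit:

1. If all queues are empty, idle. Otherwise select the queue $i$ with the largest $n_i/\tau_i$, breaking ties by smallest index.

2. If the overhead is at least $\varphi\tau_i$, visit queue $i$. Otherwise idle, and select again at each arrival.
\caption{Delayed Weighted Longest Queue (DWLQ)}
\end{algorithm}

\begin{thm}\label{thm:dwlq}
DWLQ is $(\varphi+\sqrt\gamma)$-competitive for $1|r_j,\tau_i,p_{max}\le\gamma p_{min}|\sum C_j$. Hence, for identical jobs, the smallest deterministic competitive ratio that is achievable for all $k$ and all setup times is exactly $1+\varphi=(3+\sqrt5)/2$.
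\end{thm}

\begin{proof}
The upper bound is proved in Appendix \ref{app:dwlq}. The lower bound is Theorem \ref{thm:unequal}(a).
\end{proof}

These results do not conflict with the lower bound $k$ for queue-length based routing in \cite{xu}, whose proof uses unbounded $\gamma$. Both guarantees grow like $\sqrt\gamma$, and no routing rule can avoid this under exhaustive or gated service.

\begin{prop}\label{prop:sqrt}
A policy with exhaustive or gated service, deterministic or randomized, has competitive ratio at least $(1-\frac1k)\frac{1+\sqrt\gamma}{2}$ for $1|r_j,\tau,p_{max}\le\gamma p_{min}|\sum C_j$.
\end{prop}

\begin{proof}
Let $z=1/(1+\sqrt\gamma)$. At time $0$ each queue receives $h$ jobs, of which $\lceil zh\rceil$ have length $\gamma$ and the others have length $1$. Each queue holds at least $h\sqrt\gamma$ work. The policy clears the queues one after another, so its cost is at least $\frac12k(k-1)h^2\sqrt\gamma$. Serving all short jobs first takes $2k$ setups and costs
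\[
\tfrac12(kh)^2\bigl(1+(\gamma-1)z^2\bigr)+O(h)=(kh)^2\frac{\sqrt\gamma}{1+\sqrt\gamma}+O(h).
\]
Letting $h\to\infty$ gives the result.
\end{proof}

\section{A Scheduling Policy Based on Remaining Processing Times}\label{sec:srpt}

We now allow arbitrary $\gamma$ and assume $\tau\le\theta p_{min}$ for a known $\theta>0$. Let $C_j^p$ be the completion time of job $j$ under preemptive SRPT when setups are removed. SRPT is optimal for that relaxation \cite{schrage}, so $\sum_jC_j^p\le C^*(I)$.

The One Machine policy of \cite{psw,xu} makes job $j$ available at time $C_j^p$. We use the fact that the simulated completion is known earlier. Put $\ell=\tau/\theta\le p_{min}$, and let SRPT preempt only for a job strictly shorter than the remaining time of the job in service. A job in service with remaining time $\ell$ is then never preempted.

\begin{algorithm}[ht]
1. Simulate SRPT without setups. Declare a job ready when it is in service in the simulation with remaining time $\ell$.

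2. Serve the ready jobs in the order of declaration and as early as possible, beginning each with a setup if one is needed.
\caption{Early One Machine Scheduling (EOM)}
\end{algorithm}

\begin{thm}\label{thm:eom}
For $1|r_j,\tau\le\theta p_{min}|\sum C_j$, EOM completes every job $j$ by time $\max\{2,1+\theta\}C_j^p$. No deterministic online policy has a ratio smaller than $\max\{2,1+\theta\}$ against $\sum_jC_j^p$, or smaller than $2$ against $C^*(I)$. In particular, EOM has the best deterministic competitive ratio when $\theta\le1$.
\end{thm}

\begin{proof}
Number the jobs in order of SRPT completion. Job $j$ becomes ready at $C_j^p-\ell$, and the intervals $(C_j^p-\ell,C_j^p]$ are disjoint. Fix $m$. Let $i\le m$ be the last job that EOM takes up at the moment it becomes ready, and put $h=m-i+1$. Disjointness gives $0\le C_i^p-\ell\le C_m^p-h\ell$. Also $\sum_{j\le m}p_j\le C_m^p$. So EOM completes job $m$ by time
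\[
C_i^p-\ell+h\tau+\sum_{j=i}^mp_j\le2C_m^p+(\theta-1)h\ell\le\max\{2,1+\theta\}C_m^p.
\]

The lower bounds use known instances. Scale time so that $\tau=\theta$. One unit job at time $0$ forces the ratio $1+\theta$ against SRPT \cite{xu}. For the bound $2$ we follow \cite{hv}. Release a job of length $K^3$ at time $0$, and suppose that the policy starts it at time $s$. If $s\ge K^3$, the ratio is at least $2K^3/(K^3+\theta)$. Otherwise release $K$ unit jobs at the same queue at time $s+1$. The policy pays at least $K(s+K^3)$, while serving the unit jobs first costs $Ks+O(K^3)$. In both cases the ratio against $C^*(I)$, and hence against SRPT, is at least $2-o(1)$ as $K\to\infty$.
\end{proof}

Table \ref{tab:summary} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Assumption & Policies & Lower Bound & Upper Bound\\
\hline\hline
Common $\tau$, $\gamma\le3/2$ & Randomized & $1+\sqrt{3/2}$ & $1+\sqrt{3/2}$\\
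\hline
Common $\tau$, any jobs & Randomized & $1+\sqrt{3/2}$ & $2.443$ \cite{bkl}\\
\hline
Any $\tau_i$, identical jobs & Deterministic & $(3+\sqrt5)/2$ & $(3+\sqrt5)/2$\\
\hline
Any $\tau_i$, any jobs & Deterministic & $(3+\sqrt5)/2$ & $3$ \cite{bkl}\\
\hline
Any $\tau_i$, any jobs & Randomized & $(3+\sqrt3)/2$ & $2.443$ \cite{bkl}\\
\hline
$\tau\le\theta p_{min}$, against SRPT & Deterministic & $\max\{2,1+\theta\}$ \cite{hv,xu} & $\max\{2,1+\theta\}$\\
\hline
\end{tabular}
\caption{Bounds on the Best Ratio Achievable for All $k$}\label{tab:summary}
\end{table}

\section{Concluding Remarks and Future Work}\label{sec:end}

For jobs of similar length, the ratio $k+1$ of cyclic polling can be reduced to $1+\sqrt{3/2}$ by one random delay, and no smaller constant works for all $k$. For identical jobs and unequal setup times, the deterministic limit is $(3+\sqrt5)/2$. In both cases the hardest instances are decided within the first few setups.

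We have not determined the best ratios for a fixed number of queues or for unrestricted processing times. In the most general randomized setting, the remaining interval is from $2.366$ to $2.443$. By Proposition \ref{prop:sqrt}, a policy that meets our lower bounds for unrestricted processing times would have to leave some waiting jobs behind when it switches. Controlling the cost of returning for those jobs is the step that our analysis does not provide.

\appendix

\section{Proof for Theorem \ref{thm:rlq}}\label{app:rlq}

We bound processing and overhead separately. The first bound is also used in Appendix \ref{app:dwlq}.

\begin{fact}\label{fact:order}
If $p_{max}\le\gamma p_{min}$, every order of service satisfies $\sum_mP_m\le\sqrt\gamma\,L$.
\end{fact}

\begin{proof}
The case $p_{min}=0$ is trivial, so scale the lengths into $[1,\gamma]$. With sums over all ordered pairs $(i,j)$, including $i=j$,
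\[
2\sum_mP_m\le\sum_jp_j+\sum_{i,j}\max\{p_i,p_j\},\qquad
2L=\sum_jp_j+\sum_{i,j}\min\{p_i,p_j\}.
\]
It suffices to compare the double sums. Let $f(z)$ be the fraction of jobs longer than $z$. Then
\[
\frac1{n^2}\sum_{i,j}\bigl(\max\{p_i,p_j\}-\sqrt\gamma\min\{p_i,p_j\}\bigr)
=1-\sqrt\gamma+\int_1^\gamma\bigl(2f(z)-(1+\sqrt\gamma)f(z)^2\bigr)\,dz.
\]
The integrand is at most $1/(1+\sqrt\gamma)$, so the right side is at most $0$.
\end{proof}

From now on let $\tau=1$, and put
\[
\beta=\rho-1=\sqrt{3/2},\qquad a=1/\rho=\sqrt6-2,\qquad c=1-a.
\]
Then $\beta=1+a/2$ and $c=\beta a$, and $U$ is uniform on $[1,1+a]$. Visit $v$ of RLQ begins at time $U+v-1$ plus the processing done in earlier visits. If the $m$th completion occurs in visit $v$, then $D_m=U+v$.

For $u\ge1$, let $\nu(u)$ be the smallest element of $\{U,U+1,U+2,\dots\}$ that is at least $u$. If $f$ is the fractional part of $u$, then
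\[
\E[\nu(u)]=\lfloor u\rfloor+\frac a2+\min\Bigl\{1,\frac fa\Bigr\}=u+\beta-1+\min\{1-f,\beta f\}.
\]
The last term is largest at $f=a$, and $f\le u-1$. Hence
\begin{equation}\label{eq:next}
\E[\nu(u)]\le u+\beta-1+\min\{c,\beta(u-1)\}.
\end{equation}

Number the jobs in the order in which the optimal schedule serves them. Let $X_m=\{1,\dots,m\}$, let $C_m^*$ be the optimal completion time of job $m$, and let $q_m$ be the number of queues that contain jobs of $X_m$. Then
\begin{equation}\label{eq:opt}
C_m^*\ge q_m+L_m.
\end{equation}
Let $M$ be the largest index with $q_M=1$, and put $R=n-M$. None of these quantities depends on $U$. Note that $D_m$ refers to the $m$th completion of RLQ, which need not be that of job $m$.

\begin{lem}\label{lem:many}
If $m>M$, then $D_m\le\nu(C_m^*)+q_m-1$.
\end{lem}

\begin{proof}
Write $t=C_m^*$ and $q=q_m\ge2$. Since $t\ge2>U$, we have $\nu(t)=U+v$ for some $v\ge1$. Visit $v$ begins no earlier than $t-1$, and its setup ends no earlier than $t$. All jobs of $X_m$ have arrived by time $t$. Those outside the queue of job $m$ have arrived by time $t-1$, because the optimal schedule performs a setup between serving them and serving job $m$.

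We maintain a set $\mathcal Q$ of queues with the following property: the number of jobs completed by RLQ, plus the number of unserved jobs of $X_m$ that belong to queues in $\mathcal Q$, is at least $m$. At the beginning of visit $v$, let $\mathcal Q$ consist of all $q$ queues of $X_m$. We delete one queue at each of the visits $v,\dots,v+q-1$.

If the visited queue is in $\mathcal Q$, the visit serves all its remaining jobs of $X_m$, and we delete it. Otherwise we delete a queue of $\mathcal Q$ whose jobs of $X_m$ have all arrived when the visit begins. At visit $v$ such a queue exists because $q\ge2$, and at later visits every queue qualifies. RLQ chooses a longest queue, so it serves at least as many jobs as are waiting in the deleted one. In both cases the property is preserved.

After visit $v+q-1$ the set $\mathcal Q$ is empty, so at least $m$ jobs are complete. Thus $D_m\le U+v+q-1$.
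\end{proof}

\begin{lem}\label{lem:one}
If $m\le M$, then $D_m\le\nu(u)+1$, where $u=C_m^*-\min\{1,L_{m-R}\}$.
\end{lem}

\begin{proof}
By \eqref{eq:opt} we have $u\ge1$. Let the $m$th completion occur in visit $v$. If $v=1$, then $D_m=U+1$ and we are done. Otherwise it suffices to show that $U+v-2<u$, since this gives $\nu(u)\ge U+v-1=D_m-1$. All jobs of $X_m$ belong to one queue $B$, and fewer than $m$ jobs are complete at the end of visit $v-1$.

Suppose that visit $v-1$ is to $B$. It ends no earlier than $U+v-1$ and leaves $B$ empty, so some job of $X_m$ arrives later. Hence $C_m^*>U+v-1$, which gives $U+v-2<u$.

Suppose that visit $v-1$ is to another queue. It begins at time $e=U+v-2+P$, where $P$ is the processing done so far. Split $X_m$ into the jobs already served, the set $W$ of jobs waiting at time $e$, and the set $F$ of jobs arriving after $e$. The visit serves at least $|W|$ jobs, all outside $B$. This implies $|W|\le R$. It also implies $F\ne\emptyset$, since otherwise $m$ jobs would be complete at the end of the visit. The optimal schedule starts every job of $F$ after $e$ and finishes it by $C_m^*$. Therefore
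\[
C_m^*>e+\sum_{j\in F}p_j\ge U+v-2+\sum_{j\in X_m\setminus W}p_j\ge U+v-2+L_{m-R}.\qedhere
\]
\end{proof}

An index $m\le M$ may have more overhead than the ratio $\rho$ allows. The next lemma shows that the $R$ later indices make up for this. It needs no bound on the processing times.

\begin{lem}\label{lem:sum}
On every instance, $\sum_m\E[D_m]\le\rho C^*(I)-\beta L$.
\end{lem}

\begin{proof}
Define
\[
\Delta_m=\E[D_m]-\rho C_m^*+\beta L_m=\E[D_m]-C_m^*-\beta(C_m^*-L_m).
\]
We must show that $\sum_m\Delta_m\le0$. For $m>M$, Lemma \ref{lem:many} with \eqref{eq:next} and \eqref{eq:opt} gives
\begin{equation}\label{eq:late}
\Delta_m\le\beta-2+c-(\beta-1)q_m\le c-\beta.
\end{equation}

For $m\le M$, put $g=C_m^*-1-L_m\ge0$ and $d_m=L_m-L_{m-R}$. Lemma \ref{lem:one} and \eqref{eq:next} give
\[
\Delta_m\le\min\{c,\beta(u-1)\}-\beta g-\min\{1,L_{m-R}\}.
\]
If $L_{m-R}\ge1$, this is negative. Otherwise $u-1=g+d_m$, and so
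\begin{equation}\label{eq:early}
\Delta_m\le\min\{c,\beta d_m\}-L_{m-R}.
\end{equation}
If $R=0$, then $d_m=0$ and every $\Delta_m$ is at most $0$. So let $R\ge1$.

The indices $m\le M$ with $L_{m-R}<1$ form an initial segment. Split it into at most $R$ residue classes modulo $R$, and let $m_1<\dots<m_h$ be one class. Since $m_1\le R$, telescoping gives $L_{m_i-R}=d_{m_1}+\dots+d_{m_{i-1}}$. By \eqref{eq:early},
\[
\sum_{i=1}^h\Delta_{m_i}\le\sum_{i=1}^h\Bigl(\min\{c,\beta d_{m_i}\}-(h-i)d_{m_i}\Bigr).
\]
The term with $i=h$ is at most $c$. The term with $i=h-1$, if present, is at most $c-c/\beta=c-a$, which is positive. The other terms are at most $0$, because $\beta<2$. So each class contributes at most $2c-a$. Adding the $R$ inequalities \eqref{eq:late}, we obtain
\[
\sum_m\Delta_m\le R(3c-a-\beta)=R\Bigl(2-\frac92a\Bigr)<0,
\]
since $\sqrt6-2>4/9$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rlq}]
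By Fact \ref{fact:order} and Lemma \ref{lem:sum},
\[
\E[C^{RLQ}(I)]=\sum_m\E[D_m+P_m]\le\rho C^*(I)+(\sqrt\gamma-\beta)L.
\]
If $\gamma\le3/2$, the last term is at most $0$. Otherwise $L\le C^*(I)$ gives the ratio $\rho+\sqrt\gamma-\beta=1+\sqrt\gamma$.
\end{proof}

\section{Proof for Theorem \ref{thm:dwlq}}\label{app:dwlq}

Here we index by jobs. Let $D(j)$ and $D^*(j)$ be the overheads of DWLQ and of the optimal schedule when they complete job $j$, and let $C^*(j)$ be the optimal completion time of $j$.

\begin{lem}\label{lem:golden}
On every instance, $\sum_jD(j)\le\sum_j\bigl(\varphi C^*(j)+D^*(j)\bigr)$.
\end{lem}

\begin{proof}
\emph{Reduction to one threshold.} For a visit $V$ of DWLQ, let $\tau_V$ be its setup time, $n_V$ the number of jobs it serves, and $D_V$ the overhead at the end of its setup. Every job of $V$ has $D(j)=D_V$. For $\lambda>0$, call $V$ \emph{heavy} if $n_V>\lambda\tau_V$. The \emph{trigger} of a heavy visit is its $(\lfloor\lambda\tau_V\rfloor+1)$th job in order of arrival. Write $C_V^*$ and $D_V^*$ for the values of $C^*(\cdot)$ and $D^*(\cdot)$ at the trigger.

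Each job of $V$ is the trigger for an interval of values of $\lambda$ of length $1/\tau_V$. So the lemma follows by integration over $\lambda$ once we show, for each fixed $\lambda$, that
\begin{equation}\label{eq:layer}
\sum_{V\text{ heavy}}\tau_VD_V\le\sum_{V\text{ heavy}}\tau_V(\varphi C_V^*+D_V^*).
\end{equation}

\emph{Division into runs.} An instant is \emph{free} if the server is not in the middle of a visit. At a free instant, queue $i$ is \emph{long} if $n_i>\lambda\tau_i$. Equivalently, its next visit is heavy and the trigger of that visit has arrived. A free instant is \emph{quiet} if no queue is long. If a heavy visit begins at or after a quiet instant, its trigger arrives after that instant.

A visit that begins at overhead $d$ has $\tau_V\le d/\varphi$, and so $D_V\le\varphi d$. If a heavy visit begins at a quiet instant, its trigger arrives after time $d$, because time is never less than overhead. Thus $D_V\le\varphi C_V^*$, and this visit satisfies \eqref{eq:layer} by itself.

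A visit that begins at any other free instant goes to a long queue and is heavy. Group the free instants that are not quiet into \emph{runs}, two of them being in the same run if no quiet instant lies between them. We prove \eqref{eq:layer} for the visits that begin in one run.

Let $r$ be the earliest arrival time of a trigger of the run, and let $s_0$ be the overhead at the first instant of the run. We claim that $s_0\le\varphi r$. If this instant is time $0$, the claim is clear. If it directly follows quiet idle time, no trigger of the run has arrived earlier, so $s_0\le r$. Otherwise it is the end of a visit that began at a quiet instant with some overhead $d$. Then $d\le r$ and $s_0\le\varphi d$.

If the server does not idle during the run, put $s=s_0$. Otherwise let $s$ be the overhead at the end of the last idle period of the run. In that case the queue $i$ selected just before the period ends has $s\le\varphi\tau_i$. It stays long until it is visited, so it is visited in the run. With $z=s/\varphi$, we conclude that
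\begin{equation}\label{eq:cases}
z\le r\quad\text{or}\quad z\le\tau_i\text{ for some queue $i$ visited in the run.}
\end{equation}
Once the overhead has reached $s$, it grows during the run only through setups.

\emph{The online cost of a run.} With sums over the distinct queues visited in the run, put
\[
A=\sum_i\tau_i,\qquad Q=\frac12\Bigl(A^2+\sum_i\tau_i^2\Bigr).
\]
For any ordering of these queues, $Q=\sum_i\tau_iA_i$, where $A_i$ is the total setup time of queue $i$ and the queues before it.

Call a visit \emph{repeated} if its queue is visited again in the run. Let $H$ be the sum of $\tau_VD_V$ over the repeated visits. Let $b$ be the total setup time of the repeated visits that begin at overhead $s$ or more. These setups occupy disjoint intervals of overhead beyond $s$, so
\begin{equation}\label{eq:repeat}
H\ge sb+b^2/2.
\end{equation}
Order the queues by their last visits in the run. The last visit to queue $i$ has $D_V\le s+b+A_i$. Hence
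\begin{equation}\label{eq:online}
\sum_V\tau_VD_V\le H+(s+b)A+Q.
\end{equation}

\emph{The offline cost of a run.} Consider the first visit to each queue in the run. Order the queues as the optimal schedule serves the triggers of these visits. That schedule has spent at least $A_i$ on setups when it serves the trigger in queue $i$. So the first visits satisfy
\[
\sum\tau_VD_V^*\ge Q.
\]
We claim that they also satisfy
\[
\sum\tau_VC_V^*\ge\int_0^A\max\{z,y\}\,dy=zA+\tfrac12\bigl((A-z)^+\bigr)^2.
\]
In the first case of \eqref{eq:cases}, this follows from $C_V^*\ge\max\{z,A_i\}$. In the second case $A\ge z$, and the right side equals $(A^2+z^2)/2\le Q$, while $C_V^*\ge D_V^*$.

Every other visit $V'$ of the run is the next visit to the same queue after a repeated visit $V$. Service is exhaustive, so the trigger of $V'$ arrives after $V$ ends, and $C_{V'}^*\ge D_V$. These visits therefore contribute at least $H$ to $\sum\tau_VC_V^*$. Altogether,
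\begin{equation}\label{eq:offline}
\sum_V\tau_V(\varphi C_V^*+D_V^*)\ge\varphi H+\varphi zA+\frac\varphi2\bigl((A-z)^+\bigr)^2+Q.
\end{equation}

\emph{Comparison.} We use $s=\varphi z$, $\varphi-1=1/\varphi$ and \eqref{eq:repeat}. The right side of \eqref{eq:offline} minus the right side of \eqref{eq:online} is at least
\[
\frac{b^2}{2\varphi}+\frac\varphi2\bigl((A-z)^+\bigr)^2-b(A-z).
\]
This is nonnegative by the inequality of arithmetic and geometric means, which proves \eqref{eq:layer}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:dwlq}]
We have $\sum_jD^*(j)+L\le C^*(I)$. Lemma \ref{lem:golden} and Fact \ref{fact:order} now give
\[
C^{DWLQ}(I)\le\varphi C^*(I)+\sum_jD^*(j)+\sqrt\gamma\,L\le(\varphi+\sqrt\gamma)\,C^*(I).\qedhere
\]
\end{proof}

\end{document}
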